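# Lewis Weights to High Precision by Heron's Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Fazel, Lee, Padmanabhan, and Sidford that, for $p\ge4$, the $\ell_p$ Lewis weights of $\mathbf A\in\mathbb R^{m\times n}$ can be found to relative error $\epsilon$ with $O(p^3\log(mp/\epsilon))$ leverage score computations. The algorithm is the Cohen–Peng iteration, damped with step size exactly $2/p$. With this step size it is a matrix version of Heron's method for extracting roots, and the textbook analysis of that method carries over. The proof uses the AM–GM inequality and one application of Cauchy–Schwarz, and it involves no objective function, derivative, or entropy. It covers every $p>2$ and gives $\lceil p\ln(p\sqrt m/\epsilon)\rceil$ iterations, matching the best known bound.

## 1 Introduction to Lewis Weights

This paper concerns the computation of the following weights.

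**Definition 1** ([Lew78, CP15]). Let $\mathbf A\in\mathbb R^{m\times n}$ have rank $n$ and rows $a_1,\dots,a_m$, and let $p>0$. The vector of $\ell_p$ Lewis weights of $\mathbf A$ is the solution $\overline w$ of
$$\overline w_i^{2/p}=a_i^\top\big(\mathbf A^\top\overline{\mathbf W}^{1-2/p}\mathbf A\big)^{-1}a_i\quad\text{for all }i\in[m],\qquad\overline{\mathbf W}=\operatorname{Diag}(\overline w).\tag{1.1}$$

Existence and uniqueness of the solution are classical. For $p>2$ they also follow from our proof (Appendix A).

**Motivation.** Lewis weights measure the importance of each row to $\|\mathbf Ax\|_p$. At $p=2$ they are the leverage scores, which have a closed form. As $p\to\infty$ they describe the John ellipsoid. It is natural to ask how many leverage score computations are needed to solve (1.1).

**Our Goal.** Given $\epsilon\in(0,1)$, we want *$\epsilon$-approximate Lewis weights*, meaning a vector $w$ with
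$$(1-\epsilon)w_i\le\overline w_i\le(1+\epsilon)w_i\quad\text{for all }i\in[m].\tag{1.2}$$
The number of leverage score computations should be logarithmic in $m$ and $1/\epsilon$, and the proof should be as elementary as possible.

**Prior Results.** Cohen and Peng [CP15] achieved such a bound for $p<4$ by a contraction argument. For $p\ge4$ it is the main theorem of Fazel, Lee, Padmanabhan, and Sidford [FLPS22]. We know of three earlier approaches to that theorem (see Table 1).

- The original proof alternates quasi-Newton steps with a rounding procedure. It then converts objective error to coordinatewise error in several stages.
- Gribling, Sidford, and Zhang [GSZ26] save a factor of $p$ by developing a local form of relative smoothness and bounding Hessians between consecutive iterates.
- Padmanabhan [Pad26] saves another factor of $p$, with the simplest previous proof. It shows that replacing $w$ by the leverage scores of $\mathbf W^{1/2-1/p}\mathbf A$ contracts the Kullback–Leibler (KL) divergence from $\overline w$. That paper also reports an independent KL-based proof by Li Chen, which uses the Ball–Barthe inequality.

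### 1.1 Our Contribution

We give a new and simpler proof of the following statement.

**Theorem 1 (Main Theorem).** *Let $\mathbf A\in\mathbb R^{m\times n}$ have rank $n$, let $p>2$, and let $\epsilon\in(0,1)$. Algorithm 1 returns $\epsilon$-approximate Lewis weights after $T=\lceil p\ln(p\sqrt m/\epsilon)\rceil$ iterations. The initialization and each iteration compute the leverage scores of one matrix $\mathbf{DA}$ with $\mathbf D$ diagonal. In total this takes $O(pmn^2\log(mp/\epsilon))$ work and $O(p\log(mp/\epsilon)\log^2m)$ depth.*

This contains the parallel main theorem of [FLPS22] (their Theorem 1), with $p$ in place of $p^3$. Evaluating the leverage scores one row at a time gives the bounds of their sequential Theorem 2 as well. The order of the iteration bound was first obtained in [Pad26], so our contribution is the proof.

| Authors | Leverage score computations ($p\ge4$) | Quantity shown to decay |
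|---|---|---|
| [FLPS22] | $O(p^3\log(mp/\epsilon))$ | error in a log-determinant objective |
| [GSZ26] | $O(p^2\log(m/\epsilon))$ | a Bregman divergence |
| [Pad26] | $O(p\log(mp/\epsilon))$ | KL divergence |
| Theorem 1 | $O(p\log(mp/\epsilon))$ | an affine function of the iterate |

**Table 1: Proofs of the high-precision theorem.**

### 1.2 Overview of Approach

For a positive vector $v$, put $q_i(v)=a_i^\top(\mathbf A^\top\mathbf V\mathbf A)^{-1}a_i$. In the variable $v=w^{1-2/p}$, the Cohen–Peng iteration is $v\leftarrow q(v)^{p/2-1}$. It can fail to converge once $p\ge4$, so we damp it:
$$v\leftarrow\Big(1-\frac2p\Big)v+\frac2p\,q(v)^{p/2-1}.$$

The case $n=1$ explains the step size. There $M=\sum_iv_ia_i^2$ is a number. With $s=p/2$ and $S=\sum_i|a_i|^p$, it evolves by
$$M\leftarrow\Big(1-\frac1s\Big)M+\frac1s\cdot\frac S{M^{s-1}}.$$
This is Newton's iteration for the root $\overline M=S^{1/s}$, and at $p=4$ it is Heron's rule $M\leftarrow(M+S/M)/2$. Its usual analysis has two steps. By AM–GM, every update lands at or above $\overline M$. Hence the term $S/M^{s-1}$ is at most $\overline M$, and the excess $M-\overline M$ shrinks by a factor of $1-1/s$.

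**Our Approach.** Both steps survive for the matrix $\mathbf M=\mathbf A^\top\mathbf V\mathbf A$ if ratios are replaced by traces. Every iterate satisfies $\operatorname{Tr}(\mathbf M^{-1}\overline{\mathbf M})\le n$, and the excess $\operatorname{Tr}(\overline{\mathbf M}^{-1}\mathbf M)-n$ shrinks by a factor of $1-2/p$. If a positive definite matrix and its inverse both have trace at most about $n$, then the matrix is close to the identity. This finishes the proof.

For comparison, [Pad26] proves its contraction with Jensen's, the Cauchy–Schwarz, and Hölder's inequalities. It then needs a second stage, which passes from the KL divergence of two weight vectors to spectral closeness of two matrices. Here the contracting quantity is affine in $v$, so its recursion is read off the update rule. It is also a trace already, so there is no passage from vectors to matrices.

### 1.3 Applications and Related Work

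**Applications.** Lewis weights are used for $\ell_p$ row sampling [CP15] and to build nearly optimal self-concordant barriers for polytopes [LS19]. The high-precision theorem allows those barriers to be evaluated in polylogarithmic depth [FLPS22]. Block weights and inexact leverage scores, which we do not consider, are treated in [Pad26].

**Damping.** The damped update and the output rule are those of Algorithm 1 in [GSZ26], where the step size is $\Theta(p^{-2})$ for $p\ge4$. Our new ingredient is the step size $2/p$ together with the invariant it produces (Lemma 1).

**Log-convexity and traces.** Inequality (2.2) below is the known log-convexity of $q_i$. Cohen, Cousins, Lee, and Yang [CCLY19] used it to analyze averaged iterates for the John ellipsoid at low precision (see also [Lee16]), and their argument suggested Lemma 1. Bounding traces by Hölder's inequality, as in Lemma 2, is familiar from the trace duality arguments surrounding Lewis's theorem, and a step of this kind occurs in [Pad26]. The sum in (2.3) is the symmetrization of the log-determinant divergence, from which [GSZ26] derive spectral closeness.

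### 1.4 Notation and Preliminaries

A zero row has weight zero and does not affect the other weights, so we assume that there are none. Powers of vectors are entrywise, and $\mathbf 1$ is the all-ones vector. Throughout,
$$\theta=1-\tfrac2p\in(0,1).$$
For $v\in\mathbb R^m_{>0}$ we write
$$\mathbf V=\operatorname{Diag}(v),\qquad\mathbf M(v)=\mathbf A^\top\mathbf V\mathbf A=\sum_iv_ia_ia_i^\top\succ0,\qquad q_i(v)=a_i^\top\mathbf M(v)^{-1}a_i>0.$$
By linearity of the trace,
$$\operatorname{Tr}\big(\mathbf M(v)^{-1}\mathbf M(u)\big)=\langle u,q(v)\rangle,\qquad\text{and in particular}\quad\langle v,q(v)\rangle=n.\tag{1.3}$$
The numbers $v_iq_i(v)$ are the leverage scores of $\mathbf V^{1/2}\mathbf A$. They are the diagonal entries of an orthogonal projection, so they are at most $1$.

The weighted AM–GM inequality says that $b^\theta c^{1-\theta}\le\theta b+(1-\theta)c$ for $b,c\ge0$. Summing it over coordinates gives
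$$\langle x^\theta,y^{1-\theta}\rangle\le\theta\|x\|_1+(1-\theta)\|y\|_1\qquad\text{for }x,y\in\mathbb R^m_{\ge0}.\tag{1.4}$$

As in [FLPS22], costs count exact operations on real numbers, including powers.

## 2 Our Algorithm

> **Algorithm 1: Heron's Method for Lewis Weights**
>
> **Input:** $\mathbf A\in\mathbb R^{m\times n}$, $p>2$, and $\epsilon\in(0,1)$.
>
> Set $T=\lceil p\ln(p\sqrt m/\epsilon)\rceil$, $v^{(0)}=\mathbf 1$, and $w^{(0)}=q(\mathbf 1)^{p/2}$.
>
> For $k=0,\dots,T-1$, set
> $$v^{(k+1)}=\theta\,v^{(k)}+(1-\theta)\,(w^{(k)})^\theta,\qquad w^{(k+1)}=q(v^{(k+1)})^{p/2}.\tag{2.1}$$
>
> **Return** $w^{(T)}$.

All iterates are positive, so the algorithm is well defined. We write $\mathbf M_k=\mathbf M(v^{(k)})$ and $\overline{\mathbf M}=\mathbf M(\overline w^{\,\theta})$.

### 2.1 Analysis of the Update

The first lemma is the analogue of the fact that Heron's iterates never fall below the root.

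**Lemma 1 (Total Weight).** *For every $k\ge0$, we have $\|w^{(k)}\|_1\le n$.*

*Proof.* The numbers $q_i(\mathbf 1)$ are at most $1$ and sum to $n$. Since $p/2>1$, this settles $k=0$.

Now write $v=v^{(k)}$, $u=(w^{(k)})^\theta$, and $v^+=v^{(k+1)}=\theta v+(1-\theta)u$. Fix $i$ and let $z=\mathbf M(v^+)^{-1}a_i/q_i(v^+)$, so that $a_i^\top z=1$. By Cauchy–Schwarz, $1=(a_i^\top z)^2\le q_i(y)\cdot z^\top\mathbf M(y)z$ for every positive vector $y$. Using this for $y=v$ and $y=u$, and then AM–GM, we get
$$\frac1{q_i(v^+)}=z^\top\mathbf M(v^+)z\ \ge\ \frac\theta{q_i(v)}+\frac{1-\theta}{q_i(u)}\ \ge\ \frac1{q_i(v)^\theta\,q_i(u)^{1-\theta}}.\tag{2.2}$$
Take reciprocals and raise to the power $p/2=1/(1-\theta)$:
$$w_i^{(k+1)}\le(w_i^{(k)})^\theta\,q_i(u)=u_i\,q_i(u).$$
By (1.3), the right side sums to $n$. ∎

**Lemma 2 (Two Traces).** *For every $k\ge0$,*
$$\operatorname{Tr}(\mathbf M_k^{-1}\overline{\mathbf M})\le n\qquad\text{and}\qquad\operatorname{Tr}(\overline{\mathbf M}^{-1}\mathbf M_k)\le n+\theta^km.$$

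*Proof.* Equation (1.1) says that $q(\overline w^{\,\theta})=\overline w^{\,1-\theta}$, so $\|\overline w\|_1=n$ by (1.3). Also $q(v^{(k)})=(w^{(k)})^{1-\theta}$ by definition. Hence (1.3), (1.4), and Lemma 1 give
$$\operatorname{Tr}(\mathbf M_k^{-1}\overline{\mathbf M})=\big\langle\overline w^{\,\theta},(w^{(k)})^{1-\theta}\big\rangle\le n.$$
The other trace is $t_k=\langle v^{(k)},\overline w^{\,1-\theta}\rangle$. By (2.1), (1.4), and Lemma 1,
$$t_{k+1}=\theta t_k+(1-\theta)\big\langle(w^{(k)})^\theta,\overline w^{\,1-\theta}\big\rangle\le\theta t_k+(1-\theta)n.$$
Thus $t_k-n\le\theta^k(t_0-n)$. Finally, $t_0\le m$ by (1.4) with $x=\mathbf 1$. ∎

### 2.2 Proof of Main Theorem

*Proof of Theorem 1.* Let $\lambda_1,\dots,\lambda_n>0$ be the eigenvalues of $\overline{\mathbf M}^{-1/2}\mathbf M_k\overline{\mathbf M}^{-1/2}$. We use $x^2\le e^x+e^{-x}-2$ and add the two bounds of Lemma 2:
$$\sum_j(\ln\lambda_j)^2\le\sum_j\big(\lambda_j+\lambda_j^{-1}-2\big)\le\theta^km.\tag{2.3}$$
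Hence $e^{-\delta}\,\overline{\mathbf M}\preceq\mathbf M_k\preceq e^\delta\,\overline{\mathbf M}$ for $\delta=\sqrt{\theta^km}\le\sqrt m\,e^{-k/p}$. Invert, evaluate the quadratic forms at $a_i$, and raise to the power $p/2$. This gives
$$\big|\ln(w_i^{(k)}/\overline w_i)\big|\le\tfrac p2\sqrt m\,e^{-k/p}\qquad\text{for all }i\in[m].\tag{2.4}$$
At $k=T$ the right side is at most $\epsilon/2$. Since $1-\epsilon\le e^{-\epsilon/2}$ and $e^{\epsilon/2}\le1+\epsilon$, we obtain (1.2).

Apart from entrywise operations, the algorithm evaluates $q$ exactly $T+1$ times. Each evaluation computes the leverage scores of $\mathbf V^{1/2}\mathbf A$ and divides them by $v$. This takes $O(mn^2)$ work and $O(\log^2m)$ depth,¹ which gives the stated totals. ∎

¹ This is the per-iteration cost used in [FLPS22]. The matrix products take $O(mn^2)$ work and $O(\log m)$ depth. An $n\times n$ matrix can be inverted with $O(n^{c+1/2})$ work and $O(\log^2n)$ depth whenever matrices can be multiplied with $O(n^c)$ work and $O(\log n)$ depth [PS78], and one may take $c<2.5$ [CW90].

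## Appendix A: Existence and Uniqueness of Lewis Weights

Theorem 1, like its predecessors, takes Definition 1 as given. As a by-product, the same estimates justify that definition for $p>2$.

**Corollary 1.** *For $p>2$, equation (1.1) has exactly one positive solution.*

*Proof.* Run (2.1) indefinitely. The bound (2.4) holds for every positive solution $\overline w$, so there is at most one.

For existence, note that Lemma 1 does not involve $\overline w$. The second bound of Lemma 2 uses only that $a_i^\top\overline{\mathbf M}^{-1}a_i=\overline w_i^{\,1-\theta}$ and $\|\overline w\|_1\le n$. Every pair $(\mathbf M_\ell,w^{(\ell)})$ has these two properties. Therefore
$$\operatorname{Tr}(\mathbf M_\ell^{-1}\mathbf M_k)\le n+\theta^km\qquad\text{for all }k,\ell\ge0.$$
Add the same bound with $k$ and $\ell$ exchanged, and argue as in (2.3) and (2.4). This gives
$$\big|\ln(w_i^{(k)}/w_i^{(\ell)})\big|\le\tfrac p2\sqrt{(\theta^k+\theta^\ell)m}.$$
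So $\ln w^{(k)}$ is a Cauchy sequence, and $w^{(k)}$ converges to a positive vector $w$. By (2.1), $v^{(k+1)}-w^\theta=\theta(v^{(k)}-w^\theta)+o(1)$, and hence $v^{(k)}\to w^\theta$. Passing to the limit in $w^{(k)}=q(v^{(k)})^{p/2}$ gives $w=q(w^\theta)^{p/2}$, which is (1.1). ∎
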